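# Weak Acyclicity of Social Network Games on Simple Cycles is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt and Simon studied social network games in which every agent must adopt a product. They showed that the existence of a Nash equilibrium can be decided in polynomial time when the underlying graph is a directed simple cycle, and that for arbitrary graphs deciding weak acyclicity is co-NP hard.

We prove that deciding weak acyclicity is PSPACE-complete already for simple cycles, where each agent has a single neighbour. This holds even if all weights are equal, the game has exactly one Nash equilibrium, and all but a fixed number of agents have product-independent thresholds. We also exhibit weakly acyclic games on simple cycles in which reaching the equilibrium can require exponentially many deviations. Finally, on simple cycles it is PSPACE-complete to decide whether offering one agent a given extra product turns a given equilibrium into permanent instability. The constructions use an unbounded number of products and ties between payoffs.

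## 1 Introduction

In the social networks of Apt and Markakis [1] each agent weighs his own resistance to a product against the influence of the neighbours who adopted it. Apt and Simon [3] studied the games that arise when adoption is obligatory. A basic question about such a game is whether the agents, left to themselves, will settle down. The relevant notion is weak acyclicity: a finite game has this property exactly when randomly chosen profitable deviations lead from every joint strategy to a Nash equilibrium with probability one.

On a directed acyclic graph every improvement path is finite, so the first non-trivial case is a directed simple cycle. The known results suggest that this case is easy. The existence of a Nash equilibrium can then be decided in polynomial time, although it does not imply weak acyclicity [3]. If the agents may abstain, the game on a simple cycle is always weakly acyclic [12]. Apt, Simon and Wojtczak [4], building on [13], proved that with obligatory adoption it is weakly acyclic when at most two agents have individual preferences over the products. An equilibrium can then be reached in linearly many steps. The co-NP hardness of weak acyclicity proved in [3] relies on nodes with many neighbours, which add up the numbers of a PARTITION instance.

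We show that simple cycles are nevertheless as hard as arbitrary networks.

- Deciding whether the game on a simple cycle is weakly acyclic is PSPACE-complete (Theorem 2).
- In a weakly acyclic game on a simple cycle the shortest way to an equilibrium can be exponentially long (Theorem 3).
- On a simple cycle it is PSPACE-complete to decide whether a given additional product makes all improvement paths from a given equilibrium infinite (Theorem 4).

In all three results only a fixed number of agents have individual preferences, while the number of products grows with the cycle. The networks also contain ties between payoffs.

PSPACE-completeness results for game dynamics are known for graphical games [6] and for several variants of congestion and market games [9]; see also [5]. The difficulty here is the weakness of the players. A node on a cycle can only imitate its one neighbour or switch to a product with a lower threshold. It can miss any product shown to it, and it can forge any product that it prefers to its present one. Further, weak acyclicity concerns all initial joint strategies. So the cycle must be able to start a computation from scratch, and yet never run two computations that could get mixed.

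Passing messages along a path of variables was used for hardness results in planning by Giménez and Jonsson [7], where the transitions of each variable can be designed freely. Encodings in which a loss can spoil a computation but never make it succeed are familiar from lossy channel systems [11]. Our network also contains a variant of the three-node cycle without a Nash equilibrium from [3].

## 2 Preliminaries

### 2.1 Strategic games

In a strategic game each player $i$ has a set of strategies and a payoff function $p_i$ on the joint strategies. A ***profitable deviation***, or simply a ***move***, is a change of strategy by one player that strictly increases his payoff. A player who has no move holds a ***best response***. A joint strategy in which no player has a move is a ***Nash equilibrium***.

An ***improvement path*** is a maximal sequence of moves [10]. The moves need not lead to best responses. A game is ***weakly acyclic*** [14, 8] if a finite improvement path starts at every joint strategy.

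### 2.2 Social network games on simple cycles

We recall the games of [3] for a directed simple cycle. Each node $i$ has one neighbour, its predecessor $i\ominus1$, and the edge from it has a weight $w_i\in[0,1]$. The node has a finite non-empty set $P(i)$ of ***products*** and a ***threshold*** $\theta(i,t)\in(0,1]$ for each $t\in P(i)$. In the game $\mathcal G(\mathcal S)$ associated with such a network $\mathcal S$, node $i$ chooses $s_i\in P(i)$ and receives

$$p_i(s)=\begin{cases}w_i-\theta(i,s_i)&\text{if } s_i=s_{i\ominus1},\\ -\theta(i,s_i)&\text{otherwise.}\end{cases}$$

An ***expansion*** of $\mathcal S$ adds one product to one set $P(i)$.

We specify networks by an integer $W\ge3$ and non-negative integer ***depths*** $d_i(t)$. They stand for $w_i=W/M$ and $\theta(i,t)=(d_i(t)+1)/M$, where $M$ exceeds by one the largest of $W$ and all depths. Throughout, $V:=W-1$.

A move to the product currently held by the predecessor is a ***copy***. Any other move is a ***rise***. Given a sequence of moves, a ***stay*** of a node is a maximal time interval during which it holds the same product. For a change of node $i$ from $t$ to $t'$ we have the following rules.

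- **(M1)** A copy is possible iff $d_i(t')\le d_i(t)+V$.
- **(M2)** If the predecessor does not hold $t$, a rise is possible iff $d_i(t')<d_i(t)$. If it holds $t$, a rise is possible iff $d_i(t')<d_i(t)-W$.
- **(M3)** A node copies each stay of its predecessor at most once.

The last rule holds because during such a stay every move of the node increases its payoff.

**Example 1.** Let a node have the products $z^\uparrow,a^\uparrow,z^\downarrow,a^\downarrow$, of depths $0,2,W,W+1$ respectively. Suppose that of these only $a^\uparrow$ and $a^\downarrow$ are available to its predecessor. The node can always pass from $z^\downarrow$ to $z^\uparrow$. To pass from $z^\uparrow$ to $z^\downarrow$ it has to copy first $a^\uparrow$ and then $a^\downarrow$. So the sequence $z^\uparrow z^\downarrow$ certifies that the predecessor showed $a^\uparrow a^\downarrow$. □

### 2.3 Cellular automata

Let $\Sigma$ be a finite alphabet, $\#\notin\Sigma$, and $\varphi:(\Sigma\cup\{\#\})^3\to\Sigma$. For $u\in\Sigma^n$ put $\Phi(u)_i:=\varphi(u_{i-1},u_i,u_{i+1})$, where $u_0=u_{n+1}=\#$. We use two standard facts.

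1. For some fixed $\varphi$ it is PSPACE-complete to decide, given $x,y\in\Sigma^n$, whether $y=\Phi^k(x)$ for some $k\ge0$.
2. For some fixed $\varphi$ and all large $n$ there are $x,y\in\Sigma^n$ for which such a $k$ exists and the least one is $2^{\Omega(n)}$.

For both, let $\Phi$ be the step function of a deterministic Turing machine confined to $n$ cells, which upon acceptance erases its tape and halts on the first cell. In the first case the machine decides a padded PSPACE-complete language. In the second case it counts in binary.

## 3 Weakly acyclic games

**Theorem 2.** *For a network $\mathcal S$ whose underlying graph is a simple cycle, with the set of products part of the input, deciding whether $\mathcal G(\mathcal S)$ is weakly acyclic is PSPACE-complete. This remains so if all weights are equal, all numbers are written in unary, the game has exactly one Nash equilibrium, and all but a fixed number of nodes have product-independent thresholds.*

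**Theorem 3.** *There are networks on simple cycles, with $O(n)$ nodes and $O(n)$ products, whose games are weakly acyclic but have a joint strategy from which every finite improvement path has length $2^{\Omega(n)}$.*

To prove these results we fix $\varphi$ and, given $x,y\in\Sigma^n$ with $n\ge2$, construct a network $\mathcal S(x,y)$ on the cycle

$$B_1\to\dots\to B_L\to A\to F\to D_0\to D_1\to\dots\to D_m\to B_1 .$$

The nodes $D_1,\dots,D_m$ compute one application of $\Phi$, using signals as in Example 1. The nodes $B_1,\dots,B_L$ form a ***buffer*** that stores the result. Each application has to be triggered by a special product $\mu$. Node $A$ can produce $\mu$ only after reading a sequence that would fill more than half of the buffer, and this keeps two computations from coexisting. Node $F$ removes repetitions of $\mu$. Node $B_1$ blocks the only equilibrium until $y$ has been computed.

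### 3.1 Layers

We first split $\Phi$ into steps that single nodes can perform. A ***layer*** is a list of ***boxes***. Each box belongs to a cell $i\in\{1,\dots,n\}$ and has a set of input labels and a set of output labels. A layer ***takes*** a word $u$ to a word $v$ if there are boxes $X_1,\dots,X_n$, listed in this order, such that $X_i$ belongs to cell $i$, has the input $u_i$ and has the output $v_i$. Unless stated otherwise, the boxes are listed by increasing cell.

Let $\Gamma_i$ consist of a label $\bullet$ and of all triples $(a',a,a'')$ over $\Sigma\cup\{\#\}$ such that $a\in\Sigma$, $a'=\#$ iff $i=1$, and $a''=\#$ iff $i=n$. An ordered pair of labels is *compatible* if both are $\bullet$, or if they are triples $(a',a,a'')$ and $(b',b,b'')$ with $a''=b$ and $b'=a$. We use the following layers.

- **Layer 1.** For each cell $i$ and $a\in\Sigma$ there is a box with the input $a$, whose outputs are the triples in $\Gamma_i$ with middle element $a$. Each cell also has a ***free*** box with the input $\varepsilon$ and the output $\bullet$.

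- **Layers $2,\dots,m-2$.** There is one layer for each incompatible pair $(a,b)$ and each parity. For every cell $i$ and label in $\Gamma_i$ it has a box with this label as its only input and only output. For each $i<n$ of the given parity with $a\in\Gamma_i$ and $b\in\Gamma_{i+1}$, the boxes of the cells $i$ and $i+1$ are listed as follows: the boxes of cell $i$ other than $a$, the box $b$ of cell $i+1$, the box $a$ of cell $i$, the remaining boxes of cell $i+1$. So the layer blocks exactly the words that have $a,b$ at such positions $i,i+1$.

- **Layer $m-1$.** For each cell $i$ and $b\in\Sigma$ there is a box. Its inputs are the triples in $\Gamma_i$ that $\varphi$ maps to $b$, and also $\bullet$ if $b=x_i$. Its outputs are $b$, and also $\checkmark$ if $b=y_i$.

- **Layer $m$.** For each cell and $b\in\Sigma$ there is a box with the input $b$ and the output $b$.

The number $m\ge5$ depends only on $\Sigma$. Put $\Phi(\varepsilon^n):=x$. The layers $2,\dots,m-2$ let through exactly the words in which all adjacent pairs are compatible. This yields the following.

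**Property 1.** *The layers $1,\dots,m-1$ in succession take $u$ to $v$ iff $u\in\Sigma^n\cup\{\varepsilon^n\}$ and $v$ results from $\Phi(u)$ by writing $\checkmark$ at some (possibly none) of the positions where $\Phi(u)$ agrees with $y$.*

With each layer, cell and output label we associate a ***signal***, which is a sequence of fresh products. In the layers $j<m$ it has the form $z^\uparrow z^\downarrow$. In layer $m$ it has the form

$$\pi_1\pi_2z^\uparrow z^\downarrow\ \text{ for the cells } i<n,\qquad \pi_1\pi_2z^\uparrow z^\downarrow f_1\dots f_N\ \text{ for cell } n .$$

We call $f_1\dots f_N$ the ***tail***. For an output word $v$ of layer $j$, let $\mathrm{code}_j(v)$ be the concatenation of its $n$ signals.

The inputs of layer $j>1$ are represented by the signals of layer $j-1$. The inputs of layer 1 are represented by the signals of layer $m$, and $\varepsilon$ by the empty sequence. Accordingly, $\mathrm{code}_0:=\mathrm{code}_m$, with the empty signal for $\varepsilon$. The products in the signals of layer $m$ are the ***data products***. They form the set $\Delta$.

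### 3.2 The network

Put

$$c:=9^m,\qquad N:=8n+2c+6,\qquad K:=2N,\qquad L:=K+N+8n+1 .$$

These numbers satisfy

$$(L-K+1)+c<K-1, \tag{1}$$

$$(L-K+2)/2+c+1<N. \tag{2}$$

The numbers $H$ and $W$ are fixed below. Besides the signals we use:

- five ***common*** products $\alpha,\beta,\gamma,\delta,*$;
- the products $\mu$, $\omega$, $g_1,\dots,g_K$ and $r_1,\dots,r_K$;
- for $1\le j\le m$, the ***ladder*** $\lambda^j_1,\dots,\lambda^j_H$ of $D_j$.

Let $\Lambda:=\Delta\cup\{\alpha,\beta\}\cup\{g_h,r_h\mid 1\le h\le K\}$. The nodes other than $D_1,\dots,D_m$ are given by the following table, in which the depths follow the colons.

| Node | Products and depths |
|---|---|
| $B_1$ | $\Lambda:0$; $\ \omega:1$; $\ *:W$ |
| $B_2,\dots,B_L$ | $\Lambda\cup\{\omega,*\}:0$ |
| $A$ | $\Delta\cup\{\alpha,\beta\}:0$; $\ *:1$; $\ g_h,r_h:hV$; $\ \mu:KV-1$ |
| $F$ | $\Delta\cup\{\alpha,\beta,*,g_1,r_1,\mu\}:0$ |
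| $D_0$ | $\Delta\cup\{\alpha,\beta,*,g_1,r_1\}:0$; $\ \lambda^1_h:H+1-h$; $\ \mu:H+1$ |

The ***emitted products*** of $D_j$ are $\lambda^{j+1}_1,\dots,\lambda^{j+1}_H$ if $0\le j<m$, and $r_1,\dots,r_K$ if $j=m$. For $j\ge1$ the node $D_j$ has the following products.

**(a)** It has $*$ at depth 1. In addition:

- $D_1$ has $\gamma:0$, $\delta:1$, $\beta:2$;
- $D_2$ has $\alpha:0$, $\gamma:1$, $\delta:1$;
- each $D_j$ with $j\ge3$ has $\beta:0$, $\alpha:K+1$;
- $D_m$ also has $g_h:h$ for $1\le h\le K$.

**(b)** It has $\lambda^j_h$ at depth $hV$, and its $h$th emitted product at depth $HV-h$.

**(c)** It has the input and output signals of each box of layer $j$. Let $\ell$ be the length of the input signals of the box, where we put $\ell=2$ for a free box or a box without inputs. The box gets a base $b$ and the ***zone*** $[b-W,\,b+\ell W]$. Earlier boxes get deeper zones, consecutive zones are at distance $W$, and the zone of the last box begins at depth $2W$. The depths inside a zone are as follows.

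- Let $a_1,\dots,a_q$ be the inputs. The $h$th product of the signal of $a_p$ has depth $b+p+1+(h-1)V$. The case $q>1$ occurs only in layer $m-1$. There the inputs come from distinct boxes of layer $m-2$, and we number them in the order of these boxes.
- In each output signal, $z^\uparrow$ has depth $b$ and $z^\downarrow$ has depth $b+1+(\ell-1)V$. In a free box, instead, $z^\uparrow$ has depth $b+1$ and $z^\downarrow$ has depth $b$.
- In the output signals of layer $m$, the products $\pi_1$, $\pi_2$ and $f_h$ have the depths $b+2$, $b+1$ and $b-h$.

**(d)** The node $D_m$ has the $2n$ ***check products*** that form $\mathrm{code}_{m-1}(\checkmark^n)$, the $h$th one at depth $(H+h)V$. It has $\omega$ at depth $(H+2n)V-1$.

All zones lie within depth $ZW$, for an integer $Z=O(n)$ that does not depend on $W$. Put $H:=2Z+1$ and $W:=K+H+\max_i|\Gamma_i|+3$. Then the products of each box lie in its zone, all zones are shallower than $(H-1)V$, and the emitted products of $D_1,\dots,D_m$ are deeper than $(H-1)V$.

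The network has $O(n)$ nodes and $O(n)$ products, and all depths are $O(n^2)$. Only $B_1,A,D_0,\dots,D_m$ have product-dependent thresholds.

We name some parts of the product sets.

- The ***attic*** of $A$, and of $D_j$ for $j\ge1$, consists of the products of depth less than $W$. The attic of $D_0$ consists of those of depth 0.
- The ***cellar*** of $D_j$ for $j\ge1$ consists of the products deeper than $(H-1)V$. The cellar of $D_0$ consists of those of positive depth.
- The ***floor*** of $D_j$ is $\lambda^j_H$ for $j\ge1$. The floor of $D_0$ is $\mu$.

Note that $F$ has exactly $\mu$ and the products in the attic of $A$. By (M1), for $j\ge1$ the node $D_j$ can leave its attic only by copying $\lambda^j_2$.

### 3.3 Nash equilibria

We shall use the following three joint strategies.

| | $B_1,\dots,B_L,A,F,D_0$ | $D_1$ | $D_2$ | $D_3,\dots,D_m$ |
|---|---|---|---|---|
| $s^*$ | $*$ | $*$ | $*$ | $*$ |
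| $s^\alpha$ | $\alpha$ | $\gamma$ | $\gamma$ | $\beta$ |
| $s^0$ | $\beta$ | $\beta$ | $\alpha$ | $\beta$ |

**Property 2.** *The only Nash equilibrium is $s^*$. It can be reached from every joint strategy in which $B_1$ holds $*$. From every joint strategy one can reach $s^*$ or $s^\alpha$.*

*Proof.* Let the predecessor of a node hold $t$. If the node has $t$ at a depth less than $W$, then $t$ is its unique best response. If it lacks $t$ or has it at a depth greater than $W$, its best responses are its products of depth 0. The only product of depth exactly $W$ is $*$ at $B_1$. Then both $*$ and the products of depth 0 are best responses. So $s^*$ is a Nash equilibrium.

Suppose that all nodes other than $B_1$ hold best responses. Then the whole buffer holds the product of $B_1$. If this is $*$, all nodes hold $*$. Otherwise $A$ holds a product of its attic other than $*$, and $F$ and $D_0$ hold the same product. If this product is $\beta$, then $D_1$ holds $\beta$ and $D_2,\dots,D_m$ hold $\alpha$. If not, then $D_1,D_2$ hold $\gamma$ and $D_3,\dots,D_m$ hold $\beta$.

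So if $B_1$ does not hold $*$, then $D_m$ holds one of $\alpha,\beta$ that differs from the product of $B_1$, and $B_1$ can copy it. This proves uniqueness.

For the other claims, let the nodes switch to best responses in cyclic order, starting with $B_2$. If $B_1$ holds $*$, this leads to $s^*$. Otherwise $B_1$ alternates between $\alpha$ and $\beta$, and the pass that follows its move to $\alpha$ ends in $s^\alpha$. □

### 3.4 From computations to improvement paths

**Property 3.** *If $y=\Phi^k(x)$ for some $k\ge0$, then $s^*$ can be reached from $s^\alpha$.*

*Proof.* The *content* of the buffer is the word held by $B_L,\dots,B_1$, with adjacent repetitions merged. The buffer can act as a queue of capacity $L$, using only copies.

- If the content has at least two letters, we can *pop* the first one, by letting the nodes that hold it copy the second one.
- If it has fewer than $L$ letters, we can shift letters forward until $B_1$ and $B_2$ agree, without moving $B_L$. Then we can *push* the product of $D_m$, provided it belongs to $\Lambda$ and differs from the last letter.

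Below we list the products through which each node passes. A node always waits until its successor has made the moves intended for the current stay.

*Starting a computation.* In $s^\alpha$ the content is $\alpha$. Suppose that two pops show $\beta$ and then $\alpha$ to $A$, and that $A,F,D_0$ copy both. Then:

- $D_1$ can pass through $\beta,\delta,\gamma$;
- $D_2$ can pass through $\alpha,\delta,\alpha,\gamma$;
- each of $D_3,\dots,D_m$ can pass through $\alpha,\beta,\alpha,\beta$.

Afterwards the nodes outside the buffer are again as in $s^\alpha$. Call this a *turn*.

During a turn we can push $\beta,\alpha,\beta,\alpha$, beginning with the $\beta$ that $D_m$ holds initially. This changes the content $\alpha(\beta\alpha)^p$ to $\alpha(\beta\alpha)^{p+1}$. It works for $p=0$ as well, since the first $\beta$ can be pushed before the first pop and the first $\alpha$ before the second pop. So we can obtain the content $\alpha(\beta\alpha)^{K/2}$.

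On each of its two ways from $\alpha$ to $\beta$ in a turn, $D_m$ can stop at any $g_h$. In $K/2$ further turns we push only $g_1,\dots,g_K$, and then we push $\beta$. The content is now $\alpha\,g_1\dots g_K\,\beta$.

*One step of the computation.* Suppose that the nodes outside the buffer hold common products and that the content is

$$t\,g_1\dots g_K\,\mathrm{code}_0(u)\,\beta\qquad\text{or}\qquad t\,r_1\dots r_K\,\mathrm{code}_0(u)\,\beta,$$

where $t\in\{\alpha,\beta\}$ and $u\in\Sigma^n\cup\{\varepsilon^n\}$. We have just reached such a situation with $u=\varepsilon^n$. Choose boxes by which the layers take $u$ to $\Phi(u)$. Pop all these letters but the last, and let the nodes respond as follows.

- $A$ copies the $K$ products $g_h$ or $r_h$, rises to $\mu$, and copies $\mathrm{code}_0(u)\beta$.
- $F$ copies $\mu\,\mathrm{code}_0(u)\beta$.
- $D_0$ copies $\mu$, rises through its emitted products, and copies $\mathrm{code}_0(u)\beta$.
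- For $j\ge1$, $D_j$ copies its ladder and rises through its emitted products. In each chosen box it then rises to the chosen $z^\uparrow$, copies the input signal, and rises to $z^\downarrow$. Finally it moves to its product of depth 0. On its way $D_m$ also stops at $\pi_1,\pi_2$ before each $z^\uparrow$, and at the tail after the last $z^\downarrow$.

Each copy goes at most $V$ deeper. Each rise from a copied product is made during the next stay of the predecessor. So all these are moves.

We push $r_1\dots r_K\,\mathrm{code}_m(\Phi(u))\,\beta$. The first push happens after $A$ has reached $\mu$, when at most $4n+N+1$ old letters remain. We let $D_m$ postpone the tail until all pops are done. Before that the content has at most $(4n+N+1)+(K+4n)=L$ letters, and afterwards at most $K+4n+N+2\le L$. We are back in the situation above, with $\Phi(u)$ in place of $u$.

*The last step.* Eventually $\Phi(u)=y$. Then we let layer $m-1$ output $\checkmark^n$. After copying its ladder, $D_m$ copies the check products and rises to $\omega$. Now $B_1$ copies $\omega$, $D_m$ rises to $*$, and $B_1$ copies $*$, which is possible from depth 1. Property 2 completes the proof. □

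### 3.5 From improvement paths to computations

We now prove the converse, for paths that start in $s^0$. The node $B_1$ cannot copy $*$ from depth 0. So $s^*$ can be reached from $s^0$ only if $D_m$ holds $\omega$ at some moment. Throughout this subsection we fix a sequence of moves that starts in $s^0$ and ends at the first such moment.

In this sequence the buffer holds only products of $\Lambda$, and all its moves are copies. Following these copies backwards, we assign to each non-initial stay of a buffer node a stay of $D_m$, its ***origin***. A copy made by $A$ has the origin of the copied stay. By (M3), the origins of the successive stays of a buffer node are strictly increasing in time, and so are those of the successive copies made by $A$.

We say that $D_j$ ***lands*** when it copies its floor. An ***emission*** of $D_j$ is a maximal time interval in which it holds emitted products.

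**Property 4.**

1. *$D_j$ enters its cellar only by landing. Each landing is followed by at most one emission before the next landing. In an emission the indices of the products increase. During an emission of $D_{j-1}$ the node $D_j$ lands at most once.*
2. *After landing, $D_j$ can start an emission only when the copied stay of its predecessor has ended.*
3. *Suppose that $D_j$ lands during an emission of $D_{j-1}$. Then from its first copy during this emission until the landing it holds only products of its ladder.*

*Proof.* The only products in the cellar of $D_j$ that its predecessor has are the floor and, for $j=m$, the check products. The latter are out of reach from any product shallower than the floor. Together with (M3) this gives (1). Claim (2) follows from (M2).

For (3), suppose that $D_j$ copies $\lambda^j_h$ and then rises. It cannot copy the same stay again. Every later product of the emission is now more than $V$ deeper than $D_j$. So $D_j$ does not land during this emission. □

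#### Only one computation at a time

Let $t_1<\dots<t_e$ be the moments at which $F$ moves to $\mu$, and let $t_0:=0$. ***Period*** $k$ is the interval $[t_k,t_{k+1})$, where period $e$ lasts until the end.

Suppose that no $D_j$ is in its cellar at $t_k$. By Property 4, each $D_j$ then has at most one landing and one emission in period $k$, and for $j\ge1$ it can land only during the emission of $D_{j-1}$. In period 0 all $D_j$ remain in their attics.

For $k\ge1$ let $\sigma_k$ be the last moment before $t_k$ at which $A$ is in its attic. The node $F$ can leave $\mu$ only by copying a product of that attic, so $\sigma_k\ge t_{k-1}$. Moreover, $F$ holds one product throughout $[\sigma_k,t_k)$.

The node $A$ can get to $\mu$ only by rising from depth $KV$. For each $h=2,\dots,K$, it first reaches depth at least $hV$ after $\sigma_k$ by copying $g_h$ or $r_h$. We call these $K-1$ copies ***descent*** $k$, and denote the origin of the last one by $o_k$. A stay of $D_m$ is ***$k$-old*** if it is later than $o_k$ and ends before $\sigma_k$.

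**Property 5.** *At most $L-K+1$ stays of $B_L$ have a $k$-old origin, and at most $(L-K+2)/2$ of them are stays at $g_1$.*

*Proof.* Suppose that there is such a stay. Then the $K-1$ origins of descent $k$ also end before $\sigma_k$. Each of them, and each $k$-old origin of a stay of $B_L$, is present at $B_L$ at $\sigma_k$ or later. So it is the origin of the stay of some buffer node at the moment $\sigma_k$. As there are $L$ buffer nodes, the first bound follows. The stays of $B_L$ with a $k$-old origin are consecutive, and consecutive stays carry different products. This gives the second bound. □

Let $\tau_{k,0}$ be the first moment of period $k$ at which $F$ has left $\mu$ and $D_0$ is in its attic. For $j\ge1$ let $\tau_{k,j}$ be the first moment of period $k$, not before $\tau_{k,j-1}$, at which $D_j$ is in its attic. If such a moment does not exist, we take the last moment of the period. Put $\tau_k:=\tau_{k,m}$.

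If $\tau_{k,j}$ is not the last moment of the period, then $D_0,\dots,D_j$ remain in their attics from $\tau_{k,j}$ until the period ends. Indeed, $D_0$ no longer sees $\mu$, and by induction the other nodes no longer see their ladders.

We cut the history of each $D_j$, $j\ge1$, into ***runs***. A new run begins with every move that ends in the attic and either is a copy or starts outside the attic. Within a run $D_j$ holds each product of its attic at most once. In particular, $D_m$ holds the products $g_h$ with decreasing indices. So a run supplies at most one $g_h$ to a descent.

**Property 6.** *If no $D_j$ is in its cellar at $t_{k-1}$ or at $t_k$, then at most $c$ runs of $D_m$ meet $[\sigma_k,\tau_k]$.*

*Proof.* Let $a_j$ be the number of stays of $D_j$ at common products that meet $[\sigma_k,\tau_{k,j}]$. Let $R_j$ be the number of its runs that meet this interval.

While $F$ does not move, $D_0$ has at most two stays in its attic. From $t_k$ to $\tau_{k,0}$ it begins at most one more. So $a_0\le3$.

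Let $j\ge1$. In the periods $k-1$ and $k$ the node $D_{j-1}$ has at most two emissions. So in $[\sigma_k,\tau_{k,j-1}]$ the node $D_j$ makes at most $a_{j-1}+2$ copies of products in its attic, the term 2 accounting for $\lambda^j_1$. In $[\sigma_k,\tau_{k,j}]$ it leaves its attic at most twice, and hence enters it at most three times. After $\tau_{k,j-1}$, only such an entry can begin a run in this interval.

Thus $R_j\le a_{j-1}+6$. Also $a_j\le5R_j$. It follows that $R_j\le9^j$. □

Call descent $k$ ***regular*** if one of its origins belongs to an emission of $D_m$ in period $k-1$.

**Property 7.** *For every $k\ge1$:*

1. *no $D_j$ is in its cellar at $t_k$;*
2. *every stay of $D_m$ at a product $r_h$ that is later than $o_k$ begins after $t_k$;*
3. *descent $k$ is regular, or $D_m$ is in its attic from the stay $o_k$ until $t_k$.*

*Proof.* For $k=1$ this holds because in period 0 all $D_j$ remain in their attics. Assume the claims up to $k$.

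The $K-1$ origins of descent $k+1$ are later than $o_k$. By Property 5, at most $L-K+1$ of them are $k$-old. By Property 6, at most $c$ of them are stays at products $g_h$ that meet $[\sigma_k,\tau_k]$. By inequality (1), some origin is of neither kind. This leaves two cases.

*Some origin begins after $\tau_k$.* Then so does $o_{k+1}$. From $\tau_k$ until $t_{k+1}$ all $D_j$ are in their attics, and the three claims follow.

*Some origin is a stay at a product $r_h$.* By claim 2 for $k$, it belongs to the unique emission of $D_m$ in period $k$. So descent $k+1$ is regular. The stay $o_{k+1}$ is either the stay at $r_K$ that closes this emission, or a later stay at $g_K$. This proves claim 2.

For claim 1, note that all of $D_0,\dots,D_m$ have landed and started their emissions in period $k$. By Property 4(2), each $D_j$ with $j<m$ has therefore left its last emitted product, and hence its cellar. Further, by (M2), $A$ could reach $\mu$ only after $B_L$ had begun a stay with an origin later than $o_{k+1}$. So the stay $o_{k+1}$ has ended, and $D_m$ has left its cellar too. None of these nodes lands again in period $k$. □

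#### Computations are faithful

Call period $k$ ***full*** if $D_m$ lands in it. Then $D_0,\dots,D_m$ land in it exactly once each, in this order. Call period $k$ ***linked*** if it is full and one of the following holds:

- $k=e$, or
- period $k+1$ is full and descent $k+1$ is regular.

Period $e$ is linked, because $D_m$ ends in its cellar. Between its landing in period $e$ and its final move, $D_m$ holds only its floor and check products, since from a shallower product it could not return.

For a linked period $k$, ***round*** $k$ of $D_j$ lasts from its landing in period $k$ until its next landing, or until the end if $k=e$. A node ***spells*** a sequence of products in a round if it holds them in this order, not necessarily consecutively. For $j\ge1$, we say that $D_j$ ***outputs*** $v$ if it spells the subsequence of $\mathrm{code}_j(v)$ formed by the products $z^\uparrow,z^\downarrow$. For $j<m$ this is all of $\mathrm{code}_j(v)$.

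**Property 8.** *Let period $k$ be linked and $1\le j\le m$.*

1. *In round $k$, after being in the zone of a box, $D_j$ holds no output product of an earlier box. After being in its attic, it holds no output product of any box.*
2. *If $D_j$ outputs $v$ in its round $k$, then layer $j$ takes some word $u$ to $v$ such that $D_{j-1}$ spells $\mathrm{code}_{j-1}(u)$ in its round $k$.*

*Proof.* In round $k$ the node $D_j$ can copy a product of its ladder only during the emission of $D_{j-1}$ in period $k+1$, and it lands during this emission. By Property 4(3), after the first such copy it holds no output product for the rest of the round. So we may restrict attention to the part of the round in which $D_j$ copies no product of its ladder. In this part it cannot cross the gap between two zones, or between the attic and a zone, downwards. This proves (1).

Suppose that $D_j$ outputs $v$, and let $X_i$ be the box of cell $i$ with the output $v_i$. By (1), the boxes $X_1,\dots,X_n$ are listed in this order. If $X_i$ is free, put $u_i:=\varepsilon$. Otherwise let $b$ be its base, and consider the interval between the moments at which $D_j$ holds $z^\uparrow$ and $z^\downarrow$ for cell $i$. We claim that in this interval $D_j$ copies, in order, the whole signal of some input $u_i$ of $X_i$.

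The node can get deeper than $b$ only by copying input products of $X_i$, so $X_i$ has an input. If it has just one, the products of its signal have the depths

$$b+2,\quad b+2+V,\quad\dots,\quad b+2+(\ell-1)V .$$

Only the last of them is deeper than $z^\downarrow$, and by (M1) none can be skipped.

Suppose now that the inputs are $a_1,\dots,a_q$ with $q>1$. Then $z^\downarrow$ has depth $b+W$. The node first reaches depth at least $b+W$ by copying the second product of the signal of some $a_p$, of depth $b+p+W$. By (M1) it was earlier at depth at least $b+p+1$. It first got there by copying the first product of the signal of some $a_{p'}$ with $p'\ge p$. So $D_{j-1}$ held an output product of the box of $a_{p'}$ and later one of the box of $a_p$.

All the copies considered here take place during round $k$ of $D_{j-1}$. Indeed, from its next landing until the next landing of $D_j$, the node $D_{j-1}$ is in its cellar. So (1), applied to $D_{j-1}$, gives $p'\le p$. Hence $p'=p$, which proves the claim.

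The intervals for the cells $1,\dots,n$ follow each other, so $D_{j-1}$ spells $\mathrm{code}_{j-1}(u)$. □

It remains to deal with $A$ and $D_0$, which can forge data products by rising to them. The products $\pi_1,\pi_2$ and the tail are there to make this harmless.

**Property 9.** *Let period $k$ be linked, and let $D_0$ spell $\mathrm{code}_0(u)$ in its round $k$, where $u\in\Sigma^n$. Then $k\ge2$, period $k-1$ is linked, and $D_m$ outputs $u$ in its round $k-1$.*

*Proof.* Let $J$ be the interval from $t_k$ to $\sigma_{k+1}$, or to the end if $k=e$.

*The code at node $A$.* In round $k$, every stay of $D_0$ in its attic, except possibly the first, begins with a copy from $F$. The copied stays of $F$ lie between $t_k$ and $t_{k+1}$, or after $t_k$ if $k=e$. Each of them begins with a copy from $A$ made in $J$. So $A$ spells in $J$ the sequence $\mathrm{code}_0(u)$ without its first product.

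Consider the corresponding stays of $A$ from the third product of the code onwards. They include the stays at all products $z^\uparrow,z^\downarrow$ and at the tail. None of them is the first stay of $A$ at depth 0 in $J$. Call such a stay *genuine* if it begins with a copy, and *forged* otherwise.

The buffer never holds $*$, so $A$ can leave depth 0 only by copying $g_1$ or $r_1$. Hence each forged stay is preceded by its own copy of $g_1$ or $r_1$, made in $J$ at the end of the previous stay at depth 0.

*Some stay of the tail is genuine.* The origins of the copies that $A$ makes in $J$ are later than $o_k$. Each of them either precedes the landing of $D_m$ in period $k$ or belongs to the emission of $D_m$ in that period. For $k=e$ this holds because $D_m$ holds no product of $\Lambda$ after landing. For $k<e$ it holds because these origins precede those of the regular descent $k+1$.

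The landing takes place no later than $\tau_k$. So the origin of a copy of $g_1$ in $J$ is $k$-old or meets $[\sigma_k,\tau_k]$. By Properties 5 and 6 there are at most $(L-K+2)/2+c$ such copies. By Property 7(2) there is at most one copy of $r_1$. By inequality (2), fewer than $N$ stays are forged. So some stay of the tail is genuine. Let $o$ be its origin.

*Period $k-1$ is linked.* The stay $o$ carries a data product and lies between $o_k$ and the landing of $D_m$ in period $k$. Suppose that descent $k$ is not regular. By Property 7(3), $D_m$ is then in its attic from $o_k$ until $t_k$. By Property 4(3), from $t_k$ until its landing it holds only products of its attic and its ladder. This contradicts the existence of $o$.

So descent $k$ is regular. Hence $k\ge2$, and period $k-1$ is full and linked. Moreover, $o_k$ and $o$ lie in round $k-1$ of $D_m$.

*The stays at $z^\uparrow$ and $z^\downarrow$ are genuine.* They all precede the tail. If one of them were forged, the corresponding copy of $g_1$ or $r_1$ would have its origin between $o_k$ and $o$. This origin cannot carry $r_1$, by Property 7(2), as it precedes the landing in period $k$. It cannot carry $g_1$ either. Indeed, $g_1$ lies in the attic of $D_m$, so by Property 8(1) it cannot be followed by $o$ in the same round.

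So these stays are genuine. Their origins lie, in the same order, between $o_k$ and $o$. Thus $D_m$ outputs $u$ in its round $k-1$. □

**Property 10.** *We have $y=\Phi^k(x)$ for some $k<e$.*

*Proof.* To get from its floor to $\omega$, the node $D_m$ has to copy the check products in order. So $D_{m-1}$ outputs $\checkmark^n$ in round $e$. Apply Property 8(2) for $j=m-1,\dots,1$, and then Property 1. We obtain $u\in\Sigma^n\cup\{\varepsilon^n\}$ such that $\Phi(u)=y$ and $D_0$ spells $\mathrm{code}_0(u)$ in round $e$.

If $u=\varepsilon^n$, then $y=x$. Otherwise, by Property 9, period $e-1$ is linked and $D_m$ outputs $u$ in round $e-1$. Applying Property 8(2) for $j=m,\dots,1$, we obtain $u'\in\Sigma^n\cup\{\varepsilon^n\}$ such that $\Phi(u')=u$ and $D_0$ spells $\mathrm{code}_0(u')$ in round $e-1$.

We continue in this way. By Property 9 we arrive at $\varepsilon^n$ in round 1 at the latest, and $\Phi(\varepsilon^n)=x$. □

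### 3.6 Proofs of the theorems

*Proof of Theorem 2.* A finite improvement path from a given joint strategy can be guessed move by move in polynomial space. By Savitch's theorem its existence can be decided in polynomial space, and we can do so for all joint strategies in turn. So the problem is in PSPACE.

For hardness, take the first rule $\varphi$ of Subsection 2.3. The network $\mathcal S(x,y)$ can be constructed in polynomial time. By Subsection 3.2 and Property 2 it satisfies the restrictions listed in the theorem. If $y=\Phi^k(x)$ for some $k$, the game is weakly acyclic by Properties 2 and 3. Otherwise, by Property 10, the unique equilibrium cannot be reached from $s^0$. □

*Proof of Theorem 3.* Take the second rule $\varphi$ of Subsection 2.3 and the corresponding words $x,y$. The game of $\mathcal S(x,y)$ is weakly acyclic by Properties 2 and 3. By Property 10, on every finite improvement path from $s^0$ the node $F$ moves to $\mu$ at least $2^{\Omega(n)}$ times. □

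Both theorems carry over to the coordination games on weighted simple cycles of [4]. Give each edge the weight $W$, and give node $i$ the bonus $\max_{t'}d_i(t')-d_i(t)$ for the product $t$. At a node without bonuses, the incoming weight can be replaced by 1 without changing the moves. So a fixed number of nodes with bonuses and a fixed number of weights other than 1 suffice. In contrast, if either number is at most two, improvement paths of linear length always exist [4].

## 4 Paradoxes

One of the paradoxes considered in [3] is fragility, in which an expansion leaves the game without a Nash equilibrium. On a simple cycle this can be tested in polynomial time for a given expansion, by the algorithm of [3].

Apt, Markakis and Simon [2] considered a dynamic form of this paradox for networks with optional adoption. In it equilibria may survive the expansion, but all improvement paths from the former equilibrium are infinite. With obligatory adoption this form is hard to recognize even on simple cycles.

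**Theorem 4.** *The following problem is PSPACE-complete. Given a network $\mathcal S$ whose underlying graph is a simple cycle, a Nash equilibrium $s$ of $\mathcal G(\mathcal S)$ and an expansion $\mathcal S'$ of $\mathcal S$, decide whether every improvement path in $\mathcal G(\mathcal S')$ that starts in $s$ is infinite. This remains so if $\mathcal G(\mathcal S')$ has exactly one Nash equilibrium.*

*Proof.* Membership in PSPACE follows as in Theorem 2. For hardness let $\mathcal S':=\mathcal S(x,y)$, let $\mathcal S$ result from it by removing $\alpha$ from the product set of $D_3$, and let $s:=s^0$.

In $s^0$ every node other than $D_3$ holds a best response. The only move of $D_3$ is to copy $\alpha$. So $s^0$ is a Nash equilibrium of $\mathcal G(\mathcal S)$. By Properties 2, 3 and 10, a finite improvement path from $s^0$ exists in $\mathcal G(\mathcal S')$ iff $y=\Phi^k(x)$ for some $k$. The claim follows because PSPACE is closed under complement. □

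## 5 Conclusions

On a simple cycle, deciding whether an equilibrium exists takes polynomial time [3], while deciding whether the agents can always reach one is PSPACE-complete. So the hardness of these dynamics does not depend on agents aggregating the influence of several neighbours. One neighbour per agent suffices, together with individual preferences at a fixed number of agents.

Our construction leaves three questions open. First, it uses linearly many products, and we do not know the complexity of weak acyclicity on simple cycles with a fixed number of products. Second, it uses deviations that are not best responses, so it does not settle the corresponding problem for best response paths. Third, it uses ties. If the agents switch only for a gain greater than $1/(2M)$, then small perturbations of the weights and thresholds leave all moves unchanged, so with such a switching cost the construction does not need exact ties. Without a switching cost, we do not know whether the problem remains hard for generic thresholds.
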